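# Random Fourier Laplacians for Manifold Regularization: Lower Bounds and Matching Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularization penalizes a predictor through the Laplacian of a Gaussian similarity graph, which takes quadratic time to form on $n$ points. The semi-supervised meta additive model (S²MAM) rebuilds this graph for each variable mask, and lowers the cost with $D\ll n$ random Fourier features (RFF). However, RFF similarities can be negative, so the approximate penalty need not be convex. This paper studies how small $D$ can be.

Suppose that the data, restricted to $q$ selected variables, are spread evenly over a fixed compact $d$-dimensional manifold, and that the bandwidth $\mu$ is small. On every such manifold, the RFF Laplacian has a negative eigenvalue with constant probability unless
$$D\gtrsim\mu^{-\theta},\qquad \theta=d+4-\min\{q-d,\ d,\ 2\}.$$
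For every pair $(d,q)$, we give a manifold on which this many features, up to logarithms, yield a spectral approximation. On uniform samples from a sphere, no importance sampling of the frequencies reliably gives such an approximation with $o(\mu^{-d-2})$ features, although rank about $\mu^{-d}$ is enough. For two clusters at distance $\Delta$, $\exp((2+o(1))\Delta^2/\mu^2)$ features are necessary and, up to a factor $\log n$, sufficient.

## 1 Introduction

Manifold regularization exploits unlabeled data by asking the predictor to vary slowly along a similarity graph (Belkin et al., 2006). Gaussian similarities make this graph dense, so forming it on $n$ points takes $\Theta(n^2)$ operations. The cost is paid repeatedly in S²MAM (Zhang et al., 2026), where every new mask on the input variables defines a new graph. Those authors therefore propose an accelerated variant, S²MAM-F, based on RFF (Rahimi and Recht, 2007). They state a cost of $O(nD)$ with $D\ll n$, and their main text gives no lower limit on $D$.

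Some limit must exist. RFF similarities between distant points oscillate in sign, and the Laplacian of a signed graph can have negative eigenvalues. The penalty then rewards certain functions, and the training objective can be unbounded below (Remark 2.1). This raises two questions.

> How many Fourier features keep the Laplacian penalty convex and accurate? How does the answer depend on the variables that the mask retains?

A natural guess is $\mu^{-d}$, the number of bandwidth-sized cells in the manifold. This is the right rank for a general low-rank approximation on a connected manifold (Proposition 3.9), but it is too small for RFF. The analysis has to deal with three difficulties. 1) There is no ridge term, and the spectral gap is at most of order $\mu^2$ times the degree. 2) A single feature does not contribute a positive semidefinite term. 3) The errors on two edges are correlated whenever the edges have nearly equal difference vectors, so the embedding of the manifold matters.

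### 1.1 Contribution

We work with evenly spread data on a fixed compact manifold and a small bandwidth (Assumption 3.1). Table 1 collects the results.

- *A lower bound on every manifold.* With fewer than $c\mu^{-\theta}$ features, the RFF Laplacian is not positive semidefinite with constant probability. Hence S²MAM-F cannot reliably use $D\ll n$ once $\mu\lesssim n^{-1/\theta}$.
- *Matching examples.* The exponent $\theta$ is attained for every $(d,q)$. Flat data are the hardest connected case, and curvature can save up to two powers of $\mu$. For two separated clusters, the feature count is exponential.
- *A limit of reweighting.* On uniform samples from a sphere or from $S^1\times S^{d-1}$, every importance sampling scheme needs order $\mu^{-d-2}$ features for a reliable spectral approximation, even if it depends on the data.

**Table 1.** Feature counts, up to logarithmic factors in $n$.

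| Method | Manifold | Necessary | Sufficient |
|---|---|---|---|
| RFF | any connected | $\mu^{-\theta}$ | $\mu^{-d-4}$ |
| RFF | connected flat domain | $\mu^{-d-4}$ | $\mu^{-d-4}$ |
| RFF | sphere $S^d$ | $\mu^{-d-3}$ | $\mu^{-d-3}$ |
| RFF | $S^1\times S^{d-1}$, $d\ge2$ | $\mu^{-d-2}$ | $\mu^{-d-2}$ |
| RFF | two clusters | $e^{2\Delta^2/\mu^2-O(1/\mu)}$ | $e^{2\Delta^2/\mu^2+O(1/\mu)}$ |
| Best importance sampling | $S^1\times S^{d-1}$, uniform sample | $\mu^{-d-2}$ | $\mu^{-d-2}$ |
| Best feature map | any connected | $\mu^{-d}$ | $\mu^{-d}$ |

### 1.2 Comparisons with the Related Works

*Random features for kernel matrices.* The closest work is Avron et al. (2017). They prove tight bounds for the spectral approximation of a ridge-regularized kernel matrix by RFF, and show that leverage sampling can reduce the feature count greatly. We adopt their approximation criterion and their use of matrix concentration. Their approximate matrix is always positive semidefinite, so the failure studied here cannot occur in their setting. Dutta and Dutta (2026) study RFF on manifolds, with pairwise kernel distances as the target.

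*Random features for graphs.* Tremblay and Loukas (2020) review RFF for spectral clustering and note that guarantees for the kernel matrix do not carry over to its degree-normalized form. Negative RFF estimates also motivated the positive features of Choromanski et al. (2021). Our general upper bound $\mu^{-d-4}$ follows routinely from matrix concentration (Tropp, 2015). We know of no earlier lower bound for RFF Laplacians on manifolds, and of no earlier result showing that curvature changes the feature count.

*Geometric tools.* We pass between the graph and the manifold by interpolation, in the style of Burago et al. (2014). The link between small difference sets and large additive energy is standard in additive combinatorics (Tao and Vu, 2006). The low-rank benchmark in Proposition 3.9 uses the expansion behind the fast Gauss transform (Greengard and Strain, 1991), and is included only for comparison.

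## 2 Random Fourier Laplacians

### 2.1 Revisiting the Masked Laplacian

Fix a mask that selects $q$ variables. Let $x_1,\dots,x_n\in\mathbb R^q$ be the labeled and unlabeled inputs restricted to them, with empirical measure $\rho_n$. The symbols $\langle f,g\rangle$ and $\|f\|$ refer to $L^2(\rho_n)$. With $W(z)=\exp(-|z|^2/\mu^2)$, the graph Laplacian is
$$(Lf)(x)=\int W(x-y)\,(f(x)-f(y))\,d\rho_n(y).$$
Thus $\langle f,Lf\rangle=\frac1{2n^2}\sum_{i,j}W(x_i-x_j)(f(x_i)-f(x_j))^2$. The lower level of S²MAM minimizes
$$\frac1l\sum_{i=1}^l\ell(f(x_i),y_i)+\lambda_1\sum_j\tau_j\|\alpha^{(j)}\|_2+\lambda_2\langle f,Lf\rangle \tag{1}$$
over additive predictors $f(x)=\sum_j\sum_{i=1}^n\alpha_i^{(j)}K^{(j)}(x_i^{(j)},x^{(j)})$, where the first $l$ points carry labels.

### 2.2 Fourier Acceleration

Let $\gamma$ be the density of $\mathcal N(0,2\mu^{-2}I_q)$, so that $W(z)=\mathbb E_{\omega\sim\gamma}\cos(\omega\cdot z)$. For independent $\omega_1,\dots,\omega_D\sim\gamma$, define
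$$(L_\omega f)(x)=\int\cos(\omega\cdot(x-y))\,(f(x)-f(y))\,d\rho_n(y),\qquad \hat L=\frac1D\sum_{k=1}^DL_{\omega_k}.$$
This is the Laplacian of the Gram matrix of $D$ sine–cosine pairs, with degrees computed from that same matrix. It is unbiased and can be applied in time $O(nD)$. The main text of Zhang et al. (2026) does not spell out the construction, and we take this to be its meaning.

We call $\hat L$ an *$\epsilon$-approximation* if $(1-\epsilon)L\preceq\hat L\preceq(1+\epsilon)L$. For $\epsilon<1$, a negative eigenvalue rules this out.

**Remark 2.1.** Suppose that $\ell$ is the logistic loss, and that one selected variable takes $n$ distinct values and has a strictly positive definite kernel. Then the predictor can take any vector of values on the data. Along a ray of coefficients, the first two terms of (1) grow at most linearly. So if $\hat L$ replaces $L$ and has a negative eigenvalue, (1) is unbounded below for all $\lambda_1,\lambda_2>0$.

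## 3 Theoretical Assessments

All proofs are in the Appendix.

**Assumption 3.1.** The points lie on a compact smooth submanifold $M\subset\mathbb R^q$ of dimension $d\ge1$, possibly with smooth boundary. For a constant $A$ and every $x\in M$,
$$A^{-1}\mu^d\le\rho_n(B(x,\mu))\le A\mu^d,$$
where $B$ denotes a closed Euclidean ball.

By Chernoff's bound on a net, this holds with high probability for an independent sample from a density bounded above and below, once $n\mu^d$ exceeds a large multiple of $\log n$.

Throughout, $\mu$ is sufficiently small. The threshold on $\mu$, the constants $c,C$, and those hidden in $\lesssim$ and $\asymp$ depend only on $M$, $A$ and the set $U$ below. They never depend on $n$ or $D$. Probabilities refer to the frequencies unless stated otherwise.

### 3.1 Lower Bound Analysis

**Theorem 3.2.** Let Assumption 3.1 hold. Fix a nonempty open set $U\subset M$ and $\delta\le2d$ such that $U-U=\{x-y:x,y\in U\}$ is covered by $O(\mu^{-\delta})$ balls of radius $\mu$. If
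$$D\le c\max\{\mu^{-d-2},\ \mu^{-(2d+4-\delta)}\},$$
then with probability at least $c$,
$$\lambda_{\min}(\hat L)\le-c\max\{D^{-1},\ \mu^{\delta/2}D^{-1/2}\}.$$
One may always take $\delta=\min\{q,2d\}$, and the condition then reads $D\le c\mu^{-\theta}$. If $M$ contains an open piece of a $d$-dimensional affine subspace, one may take $\delta=d$, and the condition reads $D\le c\mu^{-d-4}$.

**Remark 3.3.** The two terms have different causes. A smooth function $f$ of one variable has true penalty $O(\mu^{d+2})$, while its estimated penalty fluctuates by at least order $\mu^{\delta/2}D^{-1/2}$. Even when this fluctuation is small, $\hat Lf$ contains an error of squared norm of order $\mu^d/D$. Perturbing $f$ against that error lowers the penalty by order $1/D$.

The negative eigenvalue is not negligible. Its modulus is at least of order $\mu^{d+2}(\mu^{-\theta}/D)^{1/2}$, whereas the true spectral gap is $O(\mu^{d+2})$.

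### 3.2 Approximation Analysis

**Theorem 3.4.** Let Assumption 3.1 hold, let $M$ be connected, and let $\epsilon,\eta\in(0,1)$. Then $\hat L$ is an $\epsilon$-approximation with probability at least $1-\eta$ whenever $D\ge C\epsilon^{-2}\,\Gamma\log(2n/\eta)$, where

1. $\Gamma=\mu^{-d-4}$ for any $M$;
2. $\Gamma=\mu^{-d-3}\log^2(1/\mu)$ for the unit sphere $M=S^d$;
3. $\Gamma=\mu^{-d-2}\log^3(1/\mu)$ for $M=S^1\times S^{d-1}$ with $d\ge2$.

**Remark 3.5.** The law of $\hat L$ is unchanged when $M$ is placed in a larger Euclidean space by a linear isometry. Hence $\theta$ is optimal for every $(d,q)$. Use a ball when $q=d$, a sphere when $\min\{q-d,d\}=1$, and $S^1\times S^{d-1}$ otherwise. In particular, a mask that retains exactly $d$ variables gives the largest exponent.

The two-moons example that motivates S²MAM has separated clusters. In that situation the count is far larger.

**Theorem 3.6.** Let Assumption 3.1 hold, and let $M$ have two connected components at distance $\Delta$.

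1. If $D\le c\mu^{2d}e^{2\Delta^2/\mu^2}$, then $\hat L$ has a negative eigenvalue with probability at least $c$.
2. If $\epsilon,\eta\in(0,1)$ and $D\ge\epsilon^{-2}e^{2\Delta^2/\mu^2+C/\mu}\log(2n/\eta)$, then $\hat L$ is an $\epsilon$-approximation with probability at least $1-\eta$.

### 3.3 Importance Sampling Analysis

For a positive density $\pi$ on $\mathbb R^q$, draw $\omega_k\sim\pi$ independently and set
$$\hat L_\pi=\frac1D\sum_{k=1}^Dw_kL_{\omega_k},\qquad w_k=\gamma(\omega_k)/\pi(\omega_k).$$
This family includes leverage sampling.

**Theorem 3.7.** Let $M$ be $S^d$, or $S^1\times S^{d-1}$ with $d\ge2$. Draw the data independently and uniformly from $M$, with $\mu\to0$ and $n\mu^d/\log n\to\infty$. With probability tending to one over the data, the following holds for every positive density $\pi$ and every $D\le c\mu^{-d-2}$: the matrix $\hat L_\pi$ fails to be a $\frac12$-approximation with probability at least $0.01$.

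**Remark 3.8.** On $S^1\times S^{d-1}$, plain RFF is therefore optimal among all importance sampling schemes, up to logarithms. It still loses a factor of about $\mu^{-2}$ against the following benchmark.

**Proposition 3.9.** Let Assumption 3.1 hold with $M$ connected. Every positive semidefinite similarity matrix whose Laplacian is a $\frac12$-approximation has rank at least $c\mu^{-d}$. For $\epsilon\in(0,1)$, some such matrix of rank at most $C\mu^{-d}\log^q(1/(\epsilon\mu))$ gives an $\epsilon$-approximation.

## 4 Conclusion

For evenly spread manifold data and small bandwidths, the Fourier acceleration of the Laplacian penalty needs at least order $\mu^{-\theta}$ features, and this exponent is optimal for each pair $(d,q)$.

The lower bounds give a constant failure probability, not one tending to one. They concern the penalty without an added ridge, and they do not contradict the fixed-bandwidth experiments of Zhang et al. (2026). Finding the exact exponent for each individual manifold remains open, as does the case of dependent or deterministic frequencies.

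## Appendix

### A. Preliminaries

An integral with no measure shown is taken against $\rho_n$ in each variable. The notation $\int_M\cdots dx$ refers to Riemannian volume. We have $\operatorname{vol}(M\cap B(x,r))\asymp r^d$ for $x\in M$ and $r\le1$, and the upper bound holds for all centers and radii.

Suppose that $0\le F(x)\le F'(y)$ whenever $x,y\in M$ and $|x-y|\le\mu$. Averaging over balls of radius $\mu$ gives
$$\int F\lesssim\mu^{-d}\int_MF'(y)\,\rho_n(B(y,\mu))\,dy\lesssim\int_MF'(y)\,dy. \tag{2}$$
The same averaging gives $\rho_n(B(x,r))\asymp r^d$ for $x\in M$ and $\mu\le r\le1$. In particular, every fixed nonempty open subset of $M$ has $\rho_n$-mass $\gtrsim1$. From (2), for fixed $k\ge0$,
$$\sup_{z\in\mathbb R^q}\int|z-y|^k\,W(z-y)\,d\rho_n(y)\lesssim\mu^{d+k}. \tag{3}$$
Hence $\|L\|\lesssim\mu^d$, and $\langle f,Lf\rangle\lesssim\mu^{d+2}$ for each fixed Lipschitz $f$. The diagonal entries satisfy $L_{ii}\gtrsim\mu^d$, as one sees from a ball of radius $\mu$ centered on $M$ at distance $2\mu$ from $x_i$.

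Write $e_\omega(x)=e^{i\omega\cdot x}$ and $\phi(\omega)=\int e_\omega$. For real $f$, we have $L_\omega f=\operatorname{Re}\Lambda_\omega f$, where
$$\Lambda_\omega f(x)=\int e_\omega(x-y)(f(x)-f(y))\,d\rho_n(y)=e_\omega(x)\Big(f(x)\overline{\phi(\omega)}-\int f\,\overline{e_\omega}\Big). \tag{4}$$
By (3) and Schur's test, $\mathbb E|\int f\overline{e_\omega}|^2=\iint W(x-y)f(x)f(y)\lesssim\mu^d\|f\|^2$. Also $|\langle f,L_\omega f\rangle|\le\frac12\iint(f(x)-f(y))^2\le\|f\|^2$. Therefore
$$\mathbb E|\phi(\omega)|^2\lesssim\mu^d,\qquad \mathbb E\|L_\omega f\|^2\lesssim\mu^d\|f\|^2,\qquad \|L_\omega\|\le1. \tag{5}$$

A *test function* is a fixed $f:M\to[0,1]$ that equals $0$ on $U_0$ and $1$ on $U_1$, for nonempty open sets $U_0,U_1\subset M$. Any nonempty open $U$ contains such sets for a Lipschitz test function: take a ramp in a coordinate that is not constant on $U$.

### B. Proof of Theorem 3.2

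**Lemma B.1.** For a test function $f$, put
$$a=\langle f,Lf\rangle,\qquad s^2=\operatorname{Var}\langle f,L_\omega f\rangle,\qquad \kappa=\max\{1/D,\ s/\sqrt D\}.$$
If $a\le c\kappa$, then $\lambda_{\min}(\hat L)\le-c\kappa$ with probability at least $c$. Here $c$ may depend on $U_0,U_1$.

*Proof.* Let $S=\langle f,\hat Lf\rangle$. Write $\hat L=\hat d-\hat W$, where $\hat W\succeq0$ is the integral operator with kernel $D^{-1}\sum_k\cos(\omega_k\cdot(x-y))$, and $\hat d$ is multiplication by $\hat W1$.

**Case 1: $s\sqrt D\ge20$.** Here $\kappa=s/\sqrt D$ is the standard deviation of $S$. The centered summands $\langle f,L_{\omega_k}f\rangle-a$ are bounded by $1$. The Berry–Esseen theorem, whose constant is at most $1$, gives
$$\mathbb P(S\le a-\kappa)\ge0.158-\frac1{s\sqrt D}\ge0.1.$$
Since $\|f\|\le1$ and $a\le\kappa/2$, this event implies $\lambda_{\min}(\hat L)\le-\kappa/2$.

In the remaining cases $s\sqrt D<20$, so $1/D\le\kappa\le20/D$.

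**Case 2: $D\mu^d\le c_1$,** with $c_1$ small. Test with the complex unit vector $e=e_{\omega_1}$. The first frequency alone gives $\langle e,\hat We\rangle\ge1/(2D)$. On the other hand,
$$\langle e,\hat d\,e\rangle=\int\hat d=\frac1D\sum_k|\phi(\omega_k)|^2,$$
which is nonnegative with mean $O(\mu^d)$. By Markov's inequality and the choice of $c_1$, it is at most $1/(4D)$ with probability at least $1/2$. Then $\lambda_{\min}(\hat L)\le-1/(4D)$.

**Case 3: $D\mu^d>c_1$.** Put $\sigma=(\mu^d/D)^{1/2}$. For a data point $x\in U_0$, let
$$Z=(L_\omega f)(x)=-\int\cos(\omega\cdot(x-y))f(y)\,d\rho_n(y).$$
Then $|Z|\le1$, $|\mathbb EZ|\lesssim\mu^d$, and
$$\mathbb EZ^2=\frac12\iint\big[W(y-y')+W(2x-y-y')\big]f(y)f(y')\asymp\mu^d.$$
The upper bound is (3). For the lower bound, the integrand is nonnegative, and we keep the pairs in $U_1$ at distance at most $\mu$.

So $\bar Z=(\hat Lf)(x)$ has variance $\asymp\sigma^2$. Its fourth central moment is $\lesssim\mu^{2d}/D^2+\mu^d/D^3\lesssim\sigma^4$. Hölder's inequality yields
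$$\mathbb E|\bar Z|\ge\tfrac12\mathbb E|\bar Z-\mathbb E\bar Z|\gtrsim\sigma.$$

Define $R=\int_{U_0}|\hat Lf|$ and $T=\int_{U_0}\hat d$. The preceding bounds and Minkowski's inequality give $\mathbb ER\ge c_2\sigma$ and $\operatorname{sd}(R)\lesssim\sigma$. By (3), $\mathbb ET\le C_2\mu^d$. Moreover, $T$ is an average of $D$ independent terms of modulus at most $|\phi(\omega_k)|$, so $\operatorname{sd}(T)\lesssim\sigma$ by (5).

Let $g=1_{U_0}\operatorname{sgn}(\hat Lf)$, with $\operatorname{sgn}0=1$, and set $t=c_2\sigma/(C_2\mu^d)$. Note that $t\lesssim1$ and $t\sigma\asymp1/D$. Since $\hat W\succeq0$, we have $\langle g,\hat Lg\rangle\le T$. Thus
$$\langle f-tg,\hat L(f-tg)\rangle\le Q:=S-2tR+t^2T.$$
If $c$ is small enough, then
$$\mathbb EQ\le a-\frac{c_2^2}{C_2D}\le-\frac{c_3}D,\qquad \operatorname{sd}(Q)\le\frac s{\sqrt D}+C(2t+t^2)\sigma\lesssim\frac1D.$$
By Cantelli's inequality, $Q\le-c_3/(2D)$ with probability bounded below by a constant. Finally, $\|f-tg\|\le1+t\lesssim1$. ∎

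*Proof of Theorem 3.2.* Take a Lipschitz test function with $U_0,U_1\subset U$, so that $a\lesssim\mu^{d+2}$. The function $F(x,y)=(f(x)-f(y))^2$ is symmetric. Hence $\langle f,L_\omega f\rangle=\frac12\iint e_\omega(x-y)F(x,y)$, and
$$\mathbb E\langle f,L_\omega f\rangle^2=\frac14\iiiint W\big((x-y)-(x'-y')\big)F(x,y)F(x',y').$$
Partition $U_1\times U_0$ into $N\lesssim\mu^{-\delta}$ classes, each having all its differences $x-y$ in one covering ball. For two pairs in the same class, the integrand is at least $e^{-4}$. By Cauchy–Schwarz,
$$\mathbb E\langle f,L_\omega f\rangle^2\ge\frac{e^{-4}}{4N}\big(\rho_n(U_0)\rho_n(U_1)\big)^2\gtrsim\mu^\delta. \tag{6}$$
Since $a^2=o(\mu^{2d})$ and $\delta\le2d$, we get $s\gtrsim\mu^{\delta/2}$. The hypothesis on $D$ now makes $a/\kappa$ as small as Lemma B.1 requires.

It remains to check the stated values of $\delta$. The set $M-M$ is bounded in $\mathbb R^q$ and is a Lipschitz image of $M\times M$, so $\delta=\min\{q,2d\}$ is admissible. For a flat piece $U$, the set $U-U$ is bounded in a $d$-dimensional subspace. ∎

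### C. Proof of Theorem 3.4

Let $\lambda_*$ be the smallest positive eigenvalue of $L$, and let $L^+$ be its pseudoinverse. Put $\beta=\max\{d-2,0\}$ and $h(z)=(\mu+|z|)^{-\beta}$.

**Lemma C.1.** If $M$ is connected, then $\lambda_*\gtrsim\mu^{d+2}$. If also $M$ has no boundary, there is a real positive semidefinite operator $\mathsf G$ on $L^2(\rho_n)$, with kernel satisfying $|\mathsf G(x,x')|\lesssim h(x-x')\log(1/\mu)$, such that
$$\langle g,L^+g\rangle\lesssim\mu^{-d}\|g\|^2+\mu^{-d-2}\langle g,\mathsf Gg\rangle\qquad\text{for all }g\perp1. \tag{7}$$

*Proof.* Let $\psi(z)=\min\{1,(2-|z|/\mu)_+\}$. Given $f$ on the data, define on $M$
$$\tilde f(x)=\frac{\int\psi(x-y)f(y)\,d\rho_n(y)}{\int\psi(x-y)\,d\rho_n(y)},\qquad E(x)=\int_{B(x,2\mu)}(f(y)-\tilde f(x))^2\,d\rho_n(y).$$
The denominator is $\asymp\mu^d$. Jensen's inequality gives
$$E(x)\lesssim\mu^{-d}\iint_{B(x,2\mu)^2}(f(y)-f(y'))^2.$$
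Each pair $(y,y')$ occurs for a set of $x$ of volume $O(\mu^d)$, and then $W(y-y')\ge e^{-16}$. Hence $\int_ME\,dx\lesssim\langle f,Lf\rangle$. Differentiating the quotient and using Cauchy–Schwarz gives $|\nabla\tilde f|^2\lesssim\mu^{-d-2}E$ almost everywhere.

Let $(Pu)(x_i)$ be the volume average of $u$ over $M\cap B(x_i,\mu)$. By Jensen's inequality, $P:L^2(M)\to L^2(\rho_n)$ has norm $O(1)$ and $\|f-P\tilde f\|^2\lesssim\mu^{-d}\int_ME\,dx$. Therefore
$$\|f-P\tilde f\|^2\lesssim\mu^{-d}\langle f,Lf\rangle,\qquad \int_M|\nabla\tilde f|^2dx\lesssim\mu^{-d-2}\langle f,Lf\rangle. \tag{8}$$
Since $P1=1$, the Poincaré inequality on $M$ and (8) give $\lambda_*\gtrsim\mu^{d+2}$.

Now let $M$ have no boundary. Let $\mathcal G$ invert the nonnegative Laplace–Beltrami operator on mean-zero functions and vanish on constants. Its kernel is $O(|x-x'|^{2-d})$ for $d\ge3$ and $O(1+|\log|x-x'||)$ for $d=2$ (Aubin, 1998, Theorem 4.13). For $d=1$ it is bounded.

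Set $\mathsf G=P\mathcal GP^*$. Its kernel is the average of the kernel of $\mathcal G$ over two balls of radius $\mu$, so it obeys the stated bound. If $g\perp1$, then $P^*g$ has mean zero, and
$$|\langle g,f\rangle|\le\|g\|\,\|f-P\tilde f\|+\langle g,\mathsf Gg\rangle^{1/2}\,\|\nabla\tilde f\|_{L^2(M)}.$$
Taking the supremum over $\langle f,Lf\rangle=1$ and using (8) proves (7). ∎

**Step 1: Matrix concentration.** On $1^\perp$, put $X_\omega=(L^+)^{1/2}L_\omega(L^+)^{1/2}$. Then $\mathbb EX_\omega=I$, $\|X_\omega\|\le1/\lambda_*$, and
$$v:=\|\mathbb EX_\omega^2\|=\sup\big\{\mathbb E\langle L_\omega f,L^+L_\omega f\rangle:\ f\perp1,\ \langle f,Lf\rangle=1\big\}.$$
The matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1) states that
$$\mathbb P\Big(\Big\|\frac1D\sum_kX_{\omega_k}-I\Big\|>\epsilon\Big)\le2n\exp\Big(-\frac{D\epsilon^2/2}{v+2\epsilon/(3\lambda_*)}\Big). \tag{9}$$
So it suffices to show $v+1/\lambda_*\lesssim\Gamma$. Every $f$ in the supremum has $\|f\|^2\le1/\lambda_*$. Thus (5) gives $v\lesssim\mu^d/\lambda_*^2\lesssim\mu^{-d-4}$, which proves part 1.

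**Step 2: A geometric bound on $v$.** Let $M$ have no boundary, and define
$$\nu(z)=\int_M\int_MW(z-y+y')^{1/4}\,dy\,dy',\qquad V=\sup_{x\in M}\int_Mh(x-x')\,\nu(x-x')\,dx'.$$
Because $\mathsf G$ is real and positive semidefinite, (4) gives
$$\mathbb E\langle L_\omega f,\mathsf GL_\omega f\rangle\le\mathbb E\langle\Lambda_\omega f,\mathsf G\Lambda_\omega f\rangle=\iiiint\mathsf G(x,x')\,W(\xi)\,(f(x)-f(y))(f(x')-f(y')),$$
where $\xi=(x-x')-(y-y')$. The product of the two differences is at most $f(x)^2+f(x')^2+f(y)^2+f(y')^2$ in modulus. Also $\mu+|y-y'|\le(\mu+|x-x'|)(1+|\xi|/\mu)$, so
$$h(x-x')W(\xi)\lesssim\min\{h(x-x'),h(y-y')\}\,W(\xi)^{1/2}.$$
After relabeling the variables, each of the four squares therefore contributes at most a constant times
$$\log(1/\mu)\,\|f\|^2\,\sup_{x\in M}\iiint h(x-x')\,W(\xi)^{1/2}.$$
Moving each of $x',y,y'$ by at most $\mu$ changes $h$ by a bounded factor. It changes $\xi$ to some $\xi'$ with $W(\xi)^{1/2}\le e^{9/2}W(\xi')^{1/4}$. Three applications of (2) then bound the supremum by $CV$. Combining this with (5), (7) and $\|f\|^2\lesssim\mu^{-d-2}$ yields
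$$v\lesssim\mu^{-d-2}+\mu^{-2d-4}\,V\log(1/\mu). \tag{10}$$

**Step 3: Spheres.** Let $x,x'\in S^k$, $k\ge1$, be at angle $\vartheta$, and put $z=x-x'$. We claim that
$$\nu(z)\lesssim\frac{\mu^{k+1}}{\mu+\sin\vartheta}. \tag{11}$$
Integrating over $y'$ first gives
$$\nu(z)\lesssim\mu^k\int_{S^k}\exp\Big(-\frac{(|y-z|-1)^2}{8\mu^2}\Big)\,dy.$$
In particular $\nu(z)\lesssim\mu^k$, so we may assume $0<\vartheta<\pi$. Write $y\cdot z/|z|=\sin\varphi$ with $|\varphi|\le\pi/2$. The density of $\varphi$ is proportional to $\cos^{k-1}\varphi$ and hence bounded. Since $|z|=2\sin(\vartheta/2)$ and $|y-z|+1\le4$,
$$\big||y-z|-1\big|\ge\frac{\big||z|^2-2y\cdot z\big|}4=\sin\frac\vartheta2\,\Big|\sin\varphi-\sin\frac\vartheta2\Big|\ge\frac{\sin\vartheta}{2\pi}\Big|\varphi-\frac\vartheta2\Big|.$$
The last step uses the sum-to-product formula, the bound $|\sin(u/2)|\ge|u|/\pi$ for $|u|\le\pi$, and the concavity bound $\cos((\varphi+\vartheta/2)/2)\ge\frac12\cos(\vartheta/2)$. Integrating over $\varphi$ gives $\nu(z)\lesssim\mu^{k+1}/\sin\vartheta$, which proves (11).

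On $S^d$ we have $h(x-x')\sin^{d-1}\vartheta\lesssim1$. Hence
$$V\lesssim\mu^{d+1}\int_0^\pi\frac{d\vartheta}{\mu+\sin\vartheta}\lesssim\mu^{d+1}\log(1/\mu).$$
On $S^1\times S^{d-1}$ the function $\nu$ factorizes. If $\vartheta_2$ is the angle in the second factor, then $h(x-x')\sin^{d-2}\vartheta_2\lesssim1$. Applying (11) to both factors gives $V\lesssim\mu^{d+2}\log^2(1/\mu)$. Substitution in (10) proves parts 2 and 3. ∎

### D. Proof of Theorem 3.6

Let $M_0,M_1$ be the components. The test function $f=1_{M_1}$ has $a\le e^{-\Delta^2/\mu^2}$. The argument for (6), with $\delta=2d$, gives $s\gtrsim\mu^d$. Lemma B.1 proves part 1.

For part 2, take any $f$, and let $m_0,m_1$ be its means on the two components. Lemma C.1, applied to each component, gives
$$\sum_{j=0}^1\int_{M_j}(f-m_j)^2\,d\rho_n\lesssim\mu^{-d-2}\langle f,Lf\rangle.$$
Take balls of radius $\mu$ around a closest pair of points of $M_0$ and $M_1$. Each has mass $\gtrsim\mu^d$, and all similarities between them are at least $w=e^{-(\Delta+2\mu)^2/\mu^2}$. Average the inequality
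$$(m_0-m_1)^2\le3\big[(f(x)-m_0)^2+(f(x)-f(y))^2+(f(y)-m_1)^2\big]$$
over $x$ in the first ball and $y$ in the second. This gives $(m_0-m_1)^2\lesssim\mu^{-2d-2}w^{-1}\langle f,Lf\rangle$. Hence $1/\lambda_*\le e^{\Delta^2/\mu^2+C/\mu}$. Now apply (9) with $v\le\lambda_*^{-2}$. ∎

### E. Proof of Theorem 3.7

Assumption 3.1 holds with probability tending to one. Fix a Lipschitz test function $f$, and a constant $b>0$ with $\operatorname{tr}(L)/(2n)\ge b\mu^d$.

**Step 1: Most frequencies are good.** For a constant $K$, call $\omega$ *good* if
$$|\phi(\omega)|\le K\mu^{d/2}\quad\text{and}\quad\Big|\int_{U_j}e_{2\omega}\Big|\le\tfrac12\rho_n(U_j)\ \text{ for }j=0,1.$$
We claim that for large $K$, with probability tending to one over the data,
$$\mathbb E_\gamma\big[|\phi|^2\,1_{\text{not good}}\big]\le b\mu^d/20. \tag{12}$$
Write $\phi=\phi_0+\zeta$, where $\phi_0$ is the characteristic function of the uniform law on $M$. The mean of $\mathbb E_\gamma|\zeta|^2$ over the data is at most $1/n$. So $\mathbb E_\gamma|\zeta|^2=o(\mu^d)$ in probability.

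The characteristic function of the uniform law on $S^k$ is $O(|\omega|^{-k/2})$ (Stein, 1993, Chapter VIII). Thus $|\phi_0(\omega)|^2\le\mu^dH(\mu\omega)$, where $H(u)=C|u|^{-d}$ for the sphere and $H(u',u'')=C|u'|^{-1}|u''|^{-(d-1)}$ for the product. In both cases $H$ is integrable under the law of $\mu\omega$, which is $\mathcal N(0,2I)$. Moreover,
$$|\phi|^2\,1\{|\phi|>K\mu^{d/2}\}\le4\mu^dH\,1\{H>K^2/4\}+4|\zeta|^2.$$
For large $K$, the right side has $\gamma$-mean at most $b\mu^d/40$, with probability tending to one over the data.

By (3) and Markov's inequality, the conditions on $U_0,U_1$ fail with $\gamma$-probability $O(\mu^d)$. The remaining frequencies therefore contribute $O(K^2\mu^{2d})$. This proves (12), a statement that does not involve $\pi$. From now on, fix data for which (12) and Assumption 3.1 hold.

By (4), $L_\omega f=\operatorname{Re}(a_je_\omega)$ on $U_j$, for complex numbers with $a_1-a_0=\overline{\phi(\omega)}$. For good $\omega$, we have $\int_{U_j}(\operatorname{Re}(a_je_\omega))^2\ge|a_j|^2\rho_n(U_j)/4$. Hence $\|L_\omega f\|\gtrsim|\phi(\omega)|$, and so
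$$|\phi(\omega)|^2\lesssim\mu^{d/2}\|L_\omega f\|\qquad\text{for good }\omega. \tag{13}$$

**Step 2: Success forces the summands to be small.** Suppose that $\hat L_\pi$ is a $\frac12$-approximation with probability at least $0.99$. On that event,
$$\|\hat L_\pi f\|^2\le\|\hat L_\pi\|\,\langle f,\hat L_\pi f\rangle\le\tau^2,\qquad \tau=C\mu^{d+1}.$$
Let $Y_k=w_kL_{\omega_k}f$, with partial sums $S_j$. For independent identically distributed random vectors, Montgomery-Smith (1993, Theorem 1) proves that
$$\mathbb P(\|S_j\|>t)\le3\,\mathbb P(\|S_D\|>t/10)\qquad\text{for }j\le D.$$
Let $\varepsilon_k$ be independent uniform signs. Given the signs, $\sum_k\varepsilon_kY_k$ is a difference of two vectors, each distributed as a partial sum. Hence
$$\mathbb P\Big(\Big\|\sum_k\varepsilon_kY_k\Big\|>20D\tau\Big)\le0.06.$$
Given the $Y_k$, the squared norm of this sum has mean $\Sigma=\sum_k\|Y_k\|^2$ and second moment at most $3\Sigma^2$. By the Paley–Zygmund inequality, it is at least $\Sigma/2$ with probability at least $1/12$. It follows that $\mathbb P(\Sigma>800D^2\tau^2)\le0.72$. By Cauchy–Schwarz, with probability at least $0.28$,
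$$\frac1D\sum_k\|Y_k\|\le\sqrt{800D}\,\tau. \tag{14}$$

**Step 3: The trace forces them to be large.** We have $\operatorname{tr}(L_\omega)/n=|\phi(\omega)|^2-1/n$. So on the success event,
$$\frac1D\sum_kw_k|\phi(\omega_k)|^2\ge\frac{\operatorname{tr}\hat L_\pi}n\ge b\mu^d.$$
By (12) and Markov's inequality, with probability at least $0.9$ the frequencies that are not good contribute at most half of $b\mu^d$. On both events, (13) gives $D^{-1}\sum_k\|Y_k\|\gtrsim\mu^{d/2}$.

These two events and (14) have total failure probability at most $0.83$, so they occur together for some frequencies. Hence $\mu^{d/2}\lesssim\sqrt D\,\mu^{d+1}$, that is, $D\gtrsim\mu^{-d-2}$. ∎

### F. Proof of Proposition 3.9

*Lower bound.* Let $\tilde W\succeq0$ have Laplacian $\tilde L=\tilde d-\tilde W/n$, where $\tilde d=\operatorname{diag}(\tilde W1/n)$. If $\tilde L$ is a $\frac12$-approximation, then $\tilde d_{ii}\ge\tilde L_{ii}\ge L_{ii}/2\gtrsim\mu^d$. Consequently,
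$$\langle f,Lf\rangle\ge\tfrac23\langle f,\tilde Lf\rangle\ge c_4\mu^d\|f\|^2\qquad\text{on }\ker\tilde W.$$
For a constant $r\ge2$, choose $\gtrsim(r\mu)^{-d}$ points $z_k\in M$ that are $3r\mu$-separated. Let $f_k(x)=(1-|x-z_k|/(r\mu))_+$. Then $\|f_k\|^2\gtrsim(r\mu)^d$, and (3) gives $\langle f_k,Lf_k\rangle\lesssim r^{-2}\mu^d(r\mu)^d$, with constants independent of $r$.

The supports are disjoint, so each edge meets at most two of them. Thus $\langle f,Lf\rangle\le Cr^{-2}\mu^d\|f\|^2$ on the span of the $f_k$. For large $r$, this span meets $\ker\tilde W$ only in $0$. The rank is therefore at least $c\mu^{-d}$.

*Upper bound.* Cover $M$ by $O(\mu^{-d})$ balls of radius $\mu$. For a ball with center $z$, write $u=(x-z)/\mu$. Up to an isometry, the Gaussian feature map is
$$\Phi(x)=e^{-|u|^2}\big((2^k/k!)^{1/2}u^{\otimes k}\big)_{k\ge0}.$$
On this ball, $\Phi(x)$ lies within squared distance $\sum_{k\ge m}2^k/k!\le e^42^{-m}$ of a subspace of dimension at most $m^q$.

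Let $\Pi$ be the orthogonal projection onto the sum of these subspaces, and let $\tilde W$ be the Gram matrix of the vectors $\Pi\Phi(x_i)$. Its entries differ from the true similarities by at most $e^42^{-m}$. Hence $\|\tilde L-L\|\le e^42^{-m}$, and both Laplacians vanish on constants. By Lemma C.1, a choice $m=O(\log(1/(\epsilon\mu)))$ makes this error at most $\epsilon\lambda_*$. ∎
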